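# The Distribution of Individual Treatment Effects in Panel Data With Multiple Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

In an interactive fixed effects model with few periods and multiple outcomes, individual treatment effects can be estimated without asymptotic bias, but not consistently. We ask how closely the data determine the distribution of these effects, and whether outcomes can replace periods for this purpose. We assume that the loadings have full rank, that they and the shock covariances are known or identified, and that, given the $f$ unobserved characteristics, the shocks have mean zero and are independent over time. A linear unbiased estimator of the individual effect is a sum of contributions from the separate periods. Let $\rho$ be the smallest attainable value of the largest standard deviation among these contributions. We prove that the worst-case Wasserstein diameter of the identified set lies between $\rho/5$ and $C\sqrt f\,\rho$, where $C$ is an absolute constant. No smoothness, support or completeness condition is needed, and with known coefficients both orders are attained. We construct an estimator that achieves the upper bound on bounded intervals as the number of individuals grows. For fixed $f$, if each of $T$ periods carries information proportional to the number of outcomes $K$, the diameter is of order $1/(T\sqrt K)$, whereas the standard error of an individual effect is of order $1/\sqrt{TK}$.

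## 1 Introduction

Many questions in policy evaluation concern the distribution of treatment effects. Examples are the quantiles of the gains from a programme and the average gain from treating only those who benefit. Tian (2023) shows how to estimate individual effects from a short panel with multiple related outcomes, allowing for selection on unobserved characteristics. Some pretreatment outcomes stand in for the characteristics, and other outcomes serve as instruments. His application reports the distribution of the estimates, and cautions that noise may make it more dispersed than the distribution of the true effects.

This noise does not vanish as the sample grows, because it consists of the individual's own shocks. The usual remedies require more than the model provides. Deconvolution needs shocks that are independent of the characteristics, together with conditions on their characteristic functions. Operator methods need completeness, and bias corrections need a smooth density. This leaves open how much of the distribution can be recovered from the restrictions on the shocks that justify the individual estimates. It also leaves open whether multiple outcomes make up for a short panel when the target is the distribution.

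We answer both questions in terms of one number computed from the coefficients. The Gauss–Markov estimator of an individual effect minimises the Euclidean norm of the vector of standard deviations contributed by the periods. Let $\rho$ be the value of the same problem in the maximum norm. Suppose that the coefficients are known or identified, and that the shocks are conditionally mean zero and independent over time. Our main result is that the largest Wasserstein distance between two observationally equivalent distributions of effects is at least $\rho/5$ and at most $C\sqrt f\,\rho$. The constant $C$ does not depend on the loadings, the covariances, or the numbers of periods, outcomes and characteristics.

The result has three implications under these conditions. First, the precision supplied by outcomes within a period adds in quadrature, whereas the precision supplied by different periods adds linearly. Second, even full knowledge of the shock distribution, together with independence from the characteristics, improves the worst case by at most a factor of order $\sqrt f$. Third, in an infinitely long panel, the distribution is always identified exactly when the standardised loadings are not summable in any direction relevant to the effect. This can hold even when they are square summable, so that individual effects cannot in general be estimated consistently.

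The closest earlier result we know is that of Tian, Kong and Valiant (2017), who obtain the optimal rate $1/T$ for a distribution of success probabilities from $T$ identically distributed Bernoulli trials per unit. In our setting the periods differ arbitrarily in strength and measure different combinations of the characteristics, and a single period need not yield an unbiased estimate of the effect. The main step in the proof is a way of splitting an arbitrary panel of this kind.

Section 2 states the results and discusses related methods. Section 3 gives examples, and Section 4 concludes. All proofs are in the appendix.

## 2 Theory

### 2.1 Set Up

Each individual has $K$ outcomes in each of $T$ periods, and treatment starts after period $T_0$. Leaving covariates aside, the potential outcomes are
$$Y^d_{it,k}=\mu_i'\lambda^d_{t,k}+\varepsilon^d_{it,k},\qquad d\in\{0,1\},$$
where $\mu_i\in\mathbb R^f$ is unobserved. Fix a posttreatment period $t^*$ and an outcome $k^*$. Following Tian (2023), the individual treatment effect is the expected difference of the potential outcomes given $\mu_i$:
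$$\tau_i=\ell'\mu_i,\qquad \ell=\lambda^1_{t^*,k^*}-\lambda^0_{t^*,k^*}.$$

The distribution of $\mu_i$ may differ freely between the treated and the untreated, so we study one group at a time. Stacking the outcomes observed for that group in period $t$ gives
$$Y_{it}=\Lambda_t\mu_i+\varepsilon_{it},\qquad t=1,\dots,T,\tag{1}$$
where $\Lambda_t$ is $K\times f$. The $N$ individuals in the group are i.i.d., and we drop the index $i$ when convenient. Our target is the distribution function $F$ of $\tau_i$ in the group.

**Assumption 1.** The stacked matrix $(\Lambda_1',\dots,\Lambda_T')'$ has rank $f$, the vector $\ell$ is nonzero, and $\Psi_1,\dots,\Psi_T$ are positive definite $K\times K$ matrices. These coefficients are known, up to a change of basis for $\mu_i$.

**Assumption 2.** The vectors $\mu_i$ and $\varepsilon_{it}$ have finite fourth moments. Conditional on $\mu_i$,

1) $\varepsilon_{i1},\dots,\varepsilon_{iT}$ are independent;
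2) $\varepsilon_{it}$ has mean zero and covariance matrix $\Psi_t$.

**Remark 1.** These are the restrictions on the shocks in Tian (2023), read conditionally on the characteristics. The shape of the shock distribution may vary with $\mu_i$, and shocks in the same period may be dependent. Covariates with known coefficients can be subtracted from the outcomes, provided Assumption 2 also holds conditionally on them. Their contribution to $\tau_i$ is then an observed shift, and the bounds in Proposition 3(i)–(ii) below continue to hold.

**Remark 2.** The coefficients are identified under a block version of the condition of Anderson and Rubin (1956). Suppose that $\mathbb E\mu\mu'$ is nonsingular. Suppose also that for each $t$ there are two disjoint sets $\mathcal P,\mathcal Q$ of other periods whose stacked loadings each have rank $f$. Then $\mathbb E(Y_t-\Gamma Y_{\mathcal P})Y_{\mathcal Q}'=0$ exactly when $\Lambda_t=\Gamma\Lambda_{\mathcal P}$, and in that case $\Psi_t=\mathbb E(Y_t-\Gamma Y_{\mathcal P})Y_t'$. Subtracting these blocks from $\mathbb EYY'$ reveals the column space of the loadings. If this holds in both groups and their common pretreatment loadings have rank $f$, the two bases can be aligned, which gives $\ell$.

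### 2.2 Identification

A *structure* is a joint distribution of $(\mu,\varepsilon_1,\dots,\varepsilon_T)$ satisfying Assumption 2. Two structures are *equivalent* if they imply the same distribution of $(Y_1,\dots,Y_T)$. We compare distributions of effects by the Wasserstein distance
$$W(F,\tilde F)=\int|F(s)-\tilde F(s)|\,ds.$$
This is the average absolute difference between the two quantile functions. It is also the largest difference in the mean of a 1-Lipschitz function, such as $\max(\tau,0)$. For given coefficients, the worst-case diameter of the identified set is
$$\Delta=\sup\{W(F,\tilde F):F\text{ and }\tilde F\text{ come from equivalent structures}\}.$$
Let $\Delta^\circ\le\Delta$ be the same supremum over pairs in which the shocks are independent of $\mu$ and have the same distribution in both structures. It describes a researcher who is told the distribution of the shocks.

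The estimator $\sum_tw_t'Y_t$ is unbiased for $\tau$ at every $\mu$ if and only if $\sum_t\Lambda_t'w_t=\ell$. Minimising over such weights, define
$$\sigma=\min_w\Big(\sum_tw_t'\Psi_tw_t\Big)^{1/2},\qquad \rho=\min_w\max_t\,(w_t'\Psi_tw_t)^{1/2}.$$
Thus $\sigma$ is the Gauss–Markov standard error, and $\sigma/\sqrt T\le\rho\le\sigma$. Let $a_t(\delta)=\|\Psi_t^{-1/2}\Lambda_t\delta\|$, which measures how strongly period $t$ responds to a change $\delta$ in the characteristics. Duality of norms gives
$$\frac1\sigma=\min_{\ell'\delta=1}\Big(\sum_ta_t(\delta)^2\Big)^{1/2},\qquad \frac1\rho=\min_{\ell'\delta=1}\sum_ta_t(\delta).\tag{2}$$

The distribution of the Gauss–Markov estimates is within $\sigma$ of $F$, so $\Delta\le2\sigma$. Reporting the distribution of linear unbiased estimates cannot do better in order: with constant effects and normal shocks, its error is at least $\sqrt{2/\pi}\,\sigma$. The following result shows that the limit set by the data is governed by $\rho$.

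**Proposition 1.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2,*

(i) $\rho/5\le\Delta\le C\sqrt f\,\rho$;

(ii) $\rho/5\le\Delta^\circ\le6\rho$;

(iii) *for every $f$, there are coefficients for which $\Delta\ge\sqrt{2f/\pi}\,\rho$, and others for which $\Delta\le2\rho$.*

**Remark 3.** The bounds concern the worst case over structures, and a particular distribution of the data may identify $F$ exactly. The pair of structures used for the lower bound $\rho/5$ has nonsingular $\mathbb E\mu\mu'$, so that bound also applies in the setting of Remark 2. The examples in (iii) take the coefficients as known.

**Remark 4.** We have not optimised the constants, and the proof gives only $C<6\times10^4$. The upper bound therefore describes an order of magnitude, and $2\sigma$ is numerically smaller in short panels. The lower bound is informative for any $T$. With two periods, as in the application of Tian (2023), it gives $\Delta\ge\sigma/(5\sqrt2)$ whatever the number of outcomes.

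### 2.3 Estimation

The estimator divides the effect into components and estimates each component several times from different periods.

A *splitting scheme of size $A$* consists of an integer $J\ge1$ with $J^2\le T$, vectors $\ell_1,\dots,\ell_J$ summing to $\ell$, and, for each $j\le J$, a list of $2j-1$ linear functions of the outcomes,
$$\hat\tau_{j1},\dots,\hat\tau_{jj},\qquad\tilde\tau_{j1},\dots,\tilde\tau_{j,j-1}.$$
Each function in list $j$ has conditional mean $\ell_j'\mu$ and conditional standard deviation at most $jA$. No period is used by more than one of the $J^2$ functions, so they are independent given $\mu$.

**Proposition 2.** *Under Assumptions 1 and 2, there is a splitting scheme of size $A^*=832\sqrt f\,\rho$ that depends only on the coefficients.*

For small $T$, a scheme of minimal size can be found by enumerating the assignments of periods to functions and solving a convex programme for each.

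Let $\xi$ have density proportional to $\{\sin(cx)/(cx)\}^6$, where $c=\sqrt{5/11}$. Since $\int x^{-6}\sin^6x\,dx=11\pi/20$ and $\int x^{-4}\sin^6x\,dx=\pi/4$, this variable has variance one. It has mean zero and a finite fourth moment. Its characteristic function vanishes for $|u|\ge b$, where $b=6c<4.05$.

Given a scheme of size $A$, set $B=1/(6A)$ and let $G$ be the distribution function of $b\xi/B$. For $n=(n_1,\dots,n_J)$ with $0\le n_j<j$, let $D_n(s)$ be the mixed divided difference of
$$(y_1,\dots,y_J)\mapsto G(s-y_1-\dots-y_J),$$
taken in $y_j$ at the nodes $\hat\tau_{j1},\dots,\hat\tau_{j,n_j+1}$. Derivatives are used at repeated nodes. From the outcomes of individual $i$, compute
$$H_i(s)=\sum_nD_n(s)\prod_{j=1}^J\prod_{r=1}^{n_j}(\tilde\tau_{jr}-\hat\tau_{jr}),\qquad\text{and let}\quad\hat F(s)=\frac1N\sum_{i=1}^NH_i(s).\tag{3}$$

This is Newton's interpolation formula, with noisy estimates as its nodes. Each appearance of the unknown evaluation point $\ell_j'\mu_i$ is replaced by a fresh unbiased estimate. The interpolation remainder is a product of independent errors divided by a factorial, so it can be controlled using variances alone.

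**Proposition 3.** *Suppose Assumptions 1 and 2 hold, and let $I$ be a bounded interval.*

(i) *For any scheme of size $A$,*
$$\int\big|\mathbb E(H_i(s)\mid\mu_i)-\mathbf 1\{\tau_i\le s\}\big|\,ds\le35A,\qquad\sup_s\mathbb E(H_i(s)^2\mid\mu_i)\le2^T.$$

(ii) *For the same scheme,* $\ \mathbb E\int_I|\hat F-F|\le35A+|I|\sqrt{2^T/N}$.

(iii) *Suppose also that $\mathbb E\|\mu_i\|^T<\infty$. Let $\hat F$ use a scheme of size $\hat A^*$, where the scheme and $\hat A^*$ are computed from consistent estimates of the coefficients. Then, as $N\to\infty$ with the coefficients fixed,* $\ \int_I|\hat F-F|\le35A^*+o_p(1)$.

By Proposition 1 and the triangle inequality, no estimator has worst-case expected integrated error over the real line below $\rho/10$, at any sample size.

### 2.4 Related methods

#### 2.4.1 Deconvolution and completeness

Arellano and Bonhomme (2012) identify distributions of individual coefficients when the shocks are independent of them and have nonvanishing characteristic functions. Botosaru and Powell (2026a, 2026b) give recent results on distributions and moments of random coefficients in short panels. Hu and Schennach (2008), Freyberger (2018) and Ishimaru (2026) study more general latent variable models under injectivity or completeness conditions. These papers give conditions for point identification, whereas Proposition 1 measures what can be lost without such conditions. In this respect it is closer to Chernozhukov et al. (2013), who study how identified sets shrink with $T$ in nonseparable models.

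#### 2.4.2 Bias correction and mixtures

Jochmans and Weidner (2024) derive and remove the leading bias of the empirical distribution of noisy estimates. They allow the noise variance to depend on the effect, and require a density with three bounded derivatives. Their rates under smoothness are faster than our worst-case rates. For Bernoulli trials, Tian, Kong and Valiant (2017) and Vinayak et al. (2019) obtain optimal Wasserstein rates without smoothness. Their arguments use a bounded scalar parameter and a known, common distribution of the trials.

Products of independent unbiased estimates underlie the leave-out estimators of Kline et al. (2020) and the split-sample Taylor expansions of Koltchinskii and Li (2023). Formula (3) builds on this idea.

#### 2.4.3 Subset selection

The proof of Proposition 2 combines tools from other fields. Capping leverages by reweighting follows Cohen et al. (2015). The rounding step uses the theorem of Kyng et al. (2020), which extends Marcus et al. (2015). The determinantal sampling in Lemma 2, and its bound on the expected inverse, follow Dereziński et al. (2020). Each function in the resulting scheme is a calibrated sampling estimator in the spirit of Deville and Särndal (1992).

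## 3 Examples

### 3.1 Outcomes and periods

Suppose that the eigenvalues of every $\Lambda_t'\Psi_t^{-1}\Lambda_t$ lie between two fixed positive multiples of $K$. For fixed $f$ and $\ell$, equation (2) and Proposition 1 give
$$\sigma\asymp\frac1{\sqrt{TK}},\qquad\Delta\asymp\frac1{T\sqrt K}.$$
Outcomes and periods are interchangeable for estimating one person's effect. For the distribution, quadrupling $K$ changes the rate by as much as doubling $T$.

The difference comes from dependence within a period, which Assumption 2 permits even when $\Psi_t$ is diagonal. Take $f=1$, $\ell=1$, unit loadings and $\Psi_t=I$. If the shocks are also conditionally independent across outcomes, each outcome can be treated as a separate period. The diameter then falls from order $1/(T\sqrt K)$ to order $1/(TK)$.

### 3.2 Fading loadings

Distant periods may carry little information about current characteristics. The next result describes what a long record of such periods can reveal. The ordering of the periods is immaterial.

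**Proposition 4.** *Suppose that (1) holds for $t=1,2,\dots$, and that Assumptions 1 and 2 hold for all large $T$. The distribution of $(Y_t)_{t\ge1}$ determines $F$ for every structure if and only if*
$$\sum_{t=1}^\infty a_t(\delta)=\infty\quad\text{for every }\delta\text{ with }\ell'\delta\ne0.$$

**Remark 5.** The corresponding condition for consistent estimation of an individual effect has $a_t(\delta)^2$ in place of $a_t(\delta)$. Its necessity under normal shocks is classical (Kakutani, 1948). Let $f=K=\ell=1$, $\Psi_t=1$ and $\Lambda_t=t^{-\alpha}$. For $1/2<\alpha\le1$, the distribution is identified although individual effects cannot in general be recovered. At $\alpha=1$, the diameter after $T$ periods is of order $1/\log T$.

## 4 Conclusion

We have determined, within a factor of order $\sqrt f$, the worst-case size of the identified set for the distribution of individual treatment effects. The result assumes known or identified coefficients, and shocks that are conditionally mean zero and independent over time. The answer is the value of the Gauss–Markov problem in the maximum norm, and the factor $\sqrt f$ cannot be removed for general known coefficients.

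Several questions remain. Smaller constants would make the upper bound useful for inference in short panels. The sample size required in Proposition 3 is not claimed to be optimal. It would also be useful to locate $\Delta$ between $\rho$ and $\sqrt f\,\rho$ for given loadings when $f$ is large.

## Appendix A Proofs

The proofs of Propositions 2 and 3 do not use Proposition 1.

### Proof of Proposition 1

**Lower bounds in (i) and (ii).** Let $\delta$ attain the second minimum in (2), and write $a_t=a_t(\delta)$. Then $\ell'\delta=1$ and $\sum_ta_t=1/\rho$. Set
$$\mu=\mu^\perp+S\delta,\qquad\varepsilon_t=\Lambda_t\delta\,\xi_t/a_t+e_t,$$
where all variables on the right are independent. The vector $\mu^\perp$ is standard normal on $\{x:\ell'x=0\}$, so that $\tau=S$. The $\xi_t$ are copies of $\xi$. The vector $e_t$ is centred normal with covariance $\Psi_t-\Lambda_t\delta\delta'\Lambda_t'/a_t^2$, which is positive semidefinite by the definition of $a_t$. If $a_t=0$, take $\varepsilon_t\sim N(0,\Psi_t)$ instead.

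The outcomes depend on $S$ only through the variables $S+\xi_t/a_t$ with $a_t>0$. Writing $\phi$ for characteristic functions, their joint characteristic function is
$$\phi_S\Big(\sum_tu_t\Big)\prod_t\phi_\xi(u_t/a_t).$$
This vanishes unless $|u_t|<ba_t$ for all $t$. Hence the distribution of the outcomes depends on that of $S$ only through $\phi_S$ on $[-b/\rho,b/\rho]$.

Let $g$ be the density of $5\rho\xi$. Its characteristic function $\phi_g$ vanishes for $|u|\ge b/(5\rho)$. Put $\Omega=6b/(5\rho)<5/\rho$ and $g_\pm(s)=g(s)(1\pm\cos\Omega s)$. The Fourier transforms of $g_\pm$ are
$$\phi_g(u)\pm\tfrac12\{\phi_g(u+\Omega)+\phi_g(u-\Omega)\},$$
and both equal $\phi_g(u)$ for $|u|\le b/\rho$. Thus $g_\pm$ are densities with finite fourth moments, and as distributions of $S$ they give equivalent structures.

Evaluating the transforms at $u=\Omega$ gives $\mathbb E_\pm\cos\Omega S=\pm1/2$. Since $\Omega^{-1}\cos\Omega s$ is 1-Lipschitz, $\Delta\ge\Delta^\circ\ge1/\Omega>\rho/5$.

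**Upper bound in (i).** Use the scheme in Proposition 2. Equivalent structures have the same function $\mathbb EH_i(s)$. By Proposition 3(i), this function is within $35A^*$ of each distribution function in $L^1$. Hence $\Delta\le70A^*$.

**Upper bound in (ii).** Let $w$ attain $\rho$, so that $\sum_tw_t'Y_t=\tau+\sum_tw_t'\varepsilon_t$. The characteristic function of each $w_t'\varepsilon_t$ has real part at least $1-u^2\rho^2/2$. The two characteristic functions of $\tau$ therefore agree for $|u|<\sqrt2/\rho$. After an independent copy of $b\rho\xi/\sqrt2$ is added to $\tau$, the two distributions coincide. This addition moves each distribution by at most $b\rho/\sqrt2$, so $\Delta^\circ\le\sqrt2\,b\rho<6\rho$.

**Part (iii).** Take $K=1$, $T=f+1$, $\Psi_t=1$ and $\ell=(1,\dots,1)'$. Let $\Lambda_t\mu$ be the $t$th coordinate of $\mu$ for $t\le f$, and let $\Lambda_T=0$. Then $\rho=1$.

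For $L\ge1$, let $\nu$ put mass $1/(2L^2)$ on each of $\pm L$ and the rest on zero. In one structure, the coordinates of $\mu$ are standard normal and $\varepsilon_1,\dots,\varepsilon_f$ have law $\nu$, all independently. In the other, the two laws are exchanged. In both, $\varepsilon_T$ is an independent standard normal variable. The structures are equivalent, while $\mathbb E|\tau|$ equals $\sqrt{2f/\pi}$ in the first and is at most $f/L$ in the second. Letting $L\to\infty$ proves the first claim.

For the second, take $T=2$, $K=f$, $\Lambda_1=I$ and $\Lambda_2=0$. Then $\Delta\le2\sigma=2\rho$. ∎

### Proof of Proposition 2

We write $\preceq$ for the positive semidefinite order and $M^+$ for the Moore–Penrose inverse. We use the following result.

**Theorem** (Kyng, Luh and Song, 2020). *Let $\chi_t$ be finitely many independent real random variables with finite support, and let $u_t$ be vectors. There are values $\omega_t$ in the support of $\chi_t$ such that, in operator norm,*
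$$\Big\|\sum_t(\omega_t-\mathbb E\chi_t)u_tu_t'\Big\|\le4\Big\|\sum_t\operatorname{Var}(\chi_t)(u_tu_t')^2\Big\|^{1/2}.$$

The first lemma finds a small set of vectors that represents all the others without relying too heavily on any one member.

**Lemma 1.** *For any finite family $(x_t)$ in $\mathbb R^f$, there are an index set $V$ with $|V|\le192f$ and weights $\omega_t\in[0,1]$ such that $M=\sum_{t\in V}\omega_tx_tx_t'$ satisfies*
$$\omega_tx_tx_t'\preceq M/2\quad(t\in V),\qquad x_tx_t'\preceq M\quad(t\notin V).$$

*Proof.* Let $\eta=1/128$. Define the continuous function $\psi:[0,\infty)\to[0,1]$ to be $0$ on $[0,\eta]$, $(q-\eta)/\eta$ on $[\eta,2\eta]$, and $2\eta/q$ on $[2\eta,\infty)$. Fix $\gamma>0$. By Brouwer's fixed point theorem, there are $p_t\in[0,1]$ with
$$p_t=\psi(q_t),\qquad q_t=x_t'Q^{-1}x_t,\qquad Q=\gamma I+\sum_tp_tx_tx_t'.$$

If $q_t>2\eta$, set $\omega_t=p_t$. For the other indices, obtain $\omega_t\in\{0,1\}$ from the theorem, with $u_t=Q^{-1/2}x_t$ and $\chi_t\sim\text{Bernoulli}(p_t)$. Over these indices,
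$$\sum_t\operatorname{Var}(\chi_t)(u_tu_t')^2\preceq2\eta\sum_tp_tu_tu_t'\preceq I/64.$$
With $V=\{t:\omega_t>0\}$, it follows that $Q/2\preceq\gamma I+M\preceq3Q/2$.

Every $t\in V$ has $p_t>0$, and hence $\eta\le\omega_tq_t\le2\eta$. Therefore $\eta|V|\le\operatorname{tr}(Q^{-1}M)\le3f/2$, which gives $|V|\le192f$. Every $t\notin V$ has $q_t\le2\eta$. So the matrices $\omega_tx_tx_t'$ for $t\in V$, and $x_tx_t'$ for $t\notin V$, are all bounded by
$$2\eta Q\preceq(\gamma I+M)/32.$$
Finally, let $\gamma\to0$ along a sequence on which $V$ is constant and the weights converge. ∎

For an index set $\mathcal C$, define a Euclidean norm on the span of $(x_t)_{t\in\mathcal C}$ by
$$\|z\|_{\mathcal C}^2=\min\Big\{\sum_{t\in\mathcal C}d_t^2:\sum_{t\in\mathcal C}d_tx_t=z\Big\}.$$
The second lemma divides $V$ into two parts. One still represents the other vectors, and the other is a random sample of $V$.

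**Lemma 2.** *For $V$ and $M$ as in Lemma 1, there is a random set $\mathcal C\subseteq V$ such that:*

(a) *every $z$ in the range of $M$ lies in the span of $(x_t)_{t\in\mathcal C}$, and $\mathbb E\|z\|^2_{\mathcal C}\le2z'M^+z$;*

(b) *the variables $\zeta_t=\mathbf 1\{t\notin\mathcal C\}/\mathbb P(t\notin\mathcal C)$ satisfy $\mathbb E\zeta_t^2\le4$, and $\operatorname{Var}(\sum_t\alpha_t\zeta_t)\le4\sum_t\alpha_t^2$ for all real $\alpha_t$.*

*Proof.* Let $r=\operatorname{rank}M$. If $r=0$, take $\mathcal C=\emptyset$. Otherwise, work in the range of $M$ and set $u_t=\sqrt{\omega_t}\,(M^+)^{1/2}x_t$. Then $\sum_{t\in V}u_tu_t'=I_r$ and $h_t=\|u_t\|^2\le1/2$. Write $U_{\mathcal C}=\sum_{t\in\mathcal C}u_tu_t'$.

Draw an $r$-element set $\mathcal B\subseteq V$ with probability $\det U_{\mathcal B}$. These probabilities sum to one by the Cauchy–Binet formula. Form $\mathcal C$ by adding each remaining index independently with probability $1/2$. By the same formula, a given set $\mathcal C$ has probability $2^{r-|V|}\det U_{\mathcal C}$. In particular, $U_{\mathcal C}$ is always invertible.

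(a) Let $\mathbb E_0$ denote expectation over a uniformly random subset of $V$. Every minor of $U_{\mathcal C}$ is affine in each membership indicator, and the adjugate of a positive semidefinite matrix is positive semidefinite. Hence
$$\mathbb EU_{\mathcal C}^{-1}\preceq2^r\,\mathbb E_0\operatorname{adj}U_{\mathcal C}=2^r\operatorname{adj}(I_r/2)=2I_r.$$
Put $\bar z=(M^+)^{1/2}z$ and $d_t=\sqrt{\omega_t}\,u_t'U_{\mathcal C}^{-1}\bar z$. Then $\sum_{t\in\mathcal C}d_tx_t=z$ and $\sum_{t\in\mathcal C}d_t^2\le\bar z'U_{\mathcal C}^{-1}\bar z$. Taking expectations proves (a).

(b) By Cauchy–Binet, $\mathcal B$ avoids a set $\mathcal D$ with probability $\det(I_r-U_{\mathcal D})$. Thus $\pi_t=\mathbb P(t\notin\mathcal C)=(1-h_t)/2\ge1/4$, and $\mathbb E\zeta_t^2=1/\pi_t\le4$. For $s\ne t$, the indicators of $s\notin\mathcal C$ and $t\notin\mathcal C$ have covariance $-(u_s'u_t)^2/4$. With $\beta_t=\alpha_t/\pi_t$, the variance in (b) is therefore
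$$\sum_t\beta_t^2\Big(\pi_t-\pi_t^2+\frac{h_t^2}4\Big)-\frac14\Big\|\sum_t\beta_tu_tu_t'\Big\|_F^2\le\sum_t\beta_t^2\pi_t\le4\sum_t\alpha_t^2,$$
where the first inequality uses $h_t/2\le\pi_t$. ∎

We now build the scheme.

**Step 1: blocks.** Let $w$ attain $\rho$, and put $x_t=\Lambda_t'w_t$ and $Z_t=w_t'Y_t$. Given $\mu$, the $Z_t$ are independent, with means $x_t'\mu$ and variances at most $\rho^2$. Also $\sum_tx_t=\ell$.

Discard the periods with $x_t=0$. Apply Lemma 1, remove $V$, and repeat. While any period remains, $V$ is nonempty, since otherwise $x_tx_t'\preceq0$. We obtain blocks $V_1,V_2,\dots$ of size at most $\bar n=192f$, with matrices $M_1,M_2,\dots$. If $t$ belongs to a block after $V_k$, then $x_t$ lies in the range of $M_k$ and $x_t'M_k^+x_t\le1$.

If there is only one block, take $J=1$ and $\hat\tau_{11}=\sum_{t\in V_1}Z_t$. Its standard deviation is at most $\sqrt{\bar n}\,\rho$, and we are done.

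Otherwise, arrange the blocks in consecutive tiers $1,\dots,J+1$. Tier $j$ has $m_j=4j-3$ blocks, except that the last tier may be incomplete. Since $m_j\ge2j-1$, we have $J^2\le T$. For $j\le J$, let $\mathcal U_j$ be the set of periods in tier $j+1$, and let $\ell_j=\sum_{t\in\mathcal U_j}x_t$. The contribution of $V_1$ will be added to $\ell_1$ at the end.

**Step 2: unbiased estimates.** Set $\mathcal C_1=V_1$. In every other block $V_k$, draw $\mathcal C_k$ and the associated $\zeta_t$ from Lemma 2, independently across blocks. Then
$$\mathbb E\|x_t\|^2_{\mathcal C_k}\le2\quad\text{whenever $t$ belongs to a block after }V_k.\tag{4}$$
For $k=1$, this follows from $x_tx_t'\preceq M_1\preceq\sum_{s\in V_1}x_sx_s'$.

Independently label each $t\in\mathcal U_j$ with a uniformly chosen block of tier $j$. For a block $k$ of tier $j\le J$, define
$$c_{tk}=m_j\zeta_t\mathbf 1\{t\text{ has label }k\}\quad(t\in\mathcal U_j),\qquad z_k=\sum_{t\in\mathcal U_j}(1-c_{tk})x_t.$$
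The vector $z_k$ lies in the range of $M_k$. Write $z_k=\sum_{t\in\mathcal C_k}d_{tk}x_t$ with coefficients of minimal norm, and set
$$X_k=\sum_{t\in\mathcal U_j}c_{tk}Z_t+\sum_{t\in\mathcal C_k}d_{tk}Z_t.$$

For every realisation of the sets and labels, $X_k$ has conditional mean $\ell_j'\mu$. Its conditional variance is at most $\rho^2v_k$, where $v_k=\sum_tc_{tk}^2+\|z_k\|_{\mathcal C_k}^2$. A period in $\mathcal C_k$ can be used only by $X_k$. Any other period can be used only by the estimate named by its label. The $X_k$ therefore use disjoint sets of periods.

**Step 3: expected variance.** In this step, expectations are over the sets and labels. First, $\mathbb Ec_{tk}^2\le4m_j$. Next, given the $\zeta_t$, the variables $c_{tk}-\zeta_t$ are independent, with mean zero and variance $(m_j-1)\zeta_t^2$. Apply Lemma 2(b) to each coordinate and use independence across blocks. For any fixed Euclidean norm, this gives
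$$\mathbb E\|z_k\|^2\le\{4+4(m_j-1)\}\sum_{t\in\mathcal U_j}\|x_t\|^2.$$
The set $\mathcal C_k$ is independent of the sets and labels in tier $j+1$. Conditioning on it and using (4) gives $\mathbb E\|z_k\|^2_{\mathcal C_k}\le8m_j|\mathcal U_j|$. Hence
$$\mathbb Ev_k\le12m_j|\mathcal U_j|\le12(4j-3)(4j+1)\bar n\le192j^2\bar n.$$

**Step 4: one realisation for all tiers.** Let $\Theta_j$ collect the sets and labels drawn in tier $j$. These collections are independent, and $\Theta_1$ is deterministic. Let $\Phi_j$ be the average of $v_k$ over tier $j$, divided by $192j^2\bar n$. It depends only on $(\Theta_j,\Theta_{j+1})$, and $\mathbb E\Phi_j\le1$.

Call a value of $\Theta_j$ good if $\mathbb E(\Phi_j\mid\Theta_j)\le3$, and call every value of $\Theta_{J+1}$ good. Then $\Theta_1$ is good. Given a good $\Theta_j$, Markov's inequality shows that $\Phi_j>9$ has probability at most $1/3$. It also shows that $\Theta_{j+1}$ fails to be good with probability at most $1/3$. We can therefore choose $\Theta_2,\Theta_3,\dots$ in turn so that $\Phi_j\le9$ for every $j\le J$.

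For this choice, fewer than half of the $4j-3$ blocks in tier $j$ have $v_k>3456j^2\bar n$. So at least $2j-1$ of the $X_k$ in that tier have standard deviation at most $59j\sqrt{\bar n}\,\rho$. Keep $2j-1$ of them as list $j$.

Finally, add $\sum_{t\in V_1}Z_t$ to $X_1$, and add $\sum_{t\in V_1}x_t$ to $\ell_1$. This preserves disjointness, makes the $\ell_j$ sum to $\ell$, and raises one standard deviation by at most $\sqrt{\bar n}\,\rho$. The scheme has size $60\sqrt{192f}\,\rho\le A^*$. ∎

### Proof of Proposition 3

(i) The density $G'$ has Fourier transform supported in $[-B,B]$. Fourier inversion and Bernstein's inequality in $L^1$ (Boas, 1954, Chapter 11) give
$$\|G^{(m)}\|_\infty\le B^m\quad(m\ge0),\qquad\|G^{(m)}\|_1\le B^{m-1}\quad(m\ge1).$$

Let $D(s)$ be a mixed divided difference of $G(s-\sum_jy_j)$ of orders $n_1,\dots,n_J$, at any nodes, and let $m=\sum_jn_j$. By the Hermite–Genocchi formula, $(-1)^mD(s)\prod_jn_j!$ is an average of translates of $G^{(m)}(s)$, with weights that do not depend on $s$. Thus
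$$\|D\|_\infty\le\prod_j\frac{B^{n_j}}{n_j!},\qquad\|D\|_1\le\frac1B\prod_j\frac{B^{n_j}}{n_j!}\quad\text{if }m\ge1.\tag{5}$$

Condition on $\mu$, and put $\theta_j=\ell_j'\mu$. The differences $\tilde\tau_{jr}-\hat\tau_{jr}$ are independent and have $L^2$ norm at most $\sqrt2\,jA$. By (5) and Minkowski's inequality,
$$\{\mathbb E(H(s)^2\mid\mu)\}^{1/2}\le\exp\Big(\sqrt2\,BA\sum_{j\le J}j\Big)\le\exp(\sqrt2\,T/6)\le2^{T/2}.$$
This is the second claim.

For the first claim, integrate (3) over the $\tilde\tau_{jr}$, which replaces each of them by $\theta_j$. The result is $P_1\cdots P_J$ applied to $G(s-\sum_jy_j)$. Here $P_j$ interpolates in $y_j$ at $\hat\tau_{j1},\dots,\hat\tau_{jj}$ and evaluates the interpolant at $\theta_j$.

Newton's remainder formula gives $P_j=E_j-R_j$, where $E_j$ is evaluation at $\theta_j$ and
$$R_jh=h[\hat\tau_{j1},\dots,\hat\tau_{jj},\theta_j]\prod_{r=1}^j(\theta_j-\hat\tau_{jr}).$$
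Expand $\prod_j(E_j-R_j)$. The term with no remainder is $G(s-\tau)$. Consider the term with remainders in a nonempty set $\mathcal S$ of coordinates. By (5) and independence, its expected $L^1(ds)$ norm is at most
$$\frac1B\prod_{j\in\mathcal S}\frac{(BAj)^j}{j!}\le\frac1B\prod_{j\in\mathcal S}(e/6)^j\le\frac1B\prod_{j\in\mathcal S}2^{-j}.$$
The sum over $\mathcal S$ is at most $(e-1)/B$. In addition,
$$\int|G(s-\tau)-\mathbf 1\{\tau\le s\}|\,ds=\mathbb E|b\xi/B|\le b/B.$$
The total is at most $6(b+e-1)A<35A$.

(ii) By (i), $\int|\mathbb E\hat F-F|\le35A$, and $\operatorname{Var}\hat F(s)\le2^T/N$ for every $s$. The triangle inequality gives the result.

(iii) By (2), $\rho=\max_{\|\delta\|=1}\ell'\delta/\sum_ta_t(\delta)$. The denominator is positive under Assumption 1, so $\rho$ is continuous in the coefficients and $\hat A^*\to_pA^*>0$.

There are finitely many choices of $J$ and of the assignment of periods to functions. The variance bounds in a scheme also bound its weights, because the $\Psi_t$ are positive definite. With probability tending to one, the parameter $\hat\vartheta$ recording the assignment, the weights and $B$ therefore lies in a fixed compact set.

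On this set, $H(s;\vartheta)$ is continuous in $(s,\vartheta)$. By (5) and disjointness, it is bounded by a constant times $\prod_t(1+\|Y_t\|)$. This bound is integrable, by conditional independence and $\mathbb E\|\mu\|^T<\infty$. Hence $h(s;\vartheta)=\mathbb EH(s;\vartheta)$ is continuous, and the uniform law of large numbers gives
$$\sup_{s\in I}|\hat F(s)-h(s;\hat\vartheta)|\to_p0.$$

Every subsequence has a further subsequence along which the estimated coefficients converge almost surely. The conditions defining a scheme are closed. Along this further subsequence, every limit point of $\hat\vartheta$ is thus a scheme of size $A^*$ for the true coefficients, with $B=1/(6A^*)$. Continuity and part (i) give $\limsup\int_I|h(s;\hat\vartheta)-F(s)|\,ds\le35A^*$ almost surely. This proves (iii). ∎

### Proof of Proposition 4

Suppose the sums diverge. Let $\rho_T$ be computed from the first $T$ periods, and let $\delta_T$ attain the second minimum in (2). Assume that the increasing sequence $1/\rho_T$ is bounded. Then the $\delta_T$ are bounded, since the loadings of some finite set of periods have rank $f$. Any limit point $\delta$ satisfies $\ell'\delta=1$ and $\sum_{t\ge1}a_t(\delta)\le\sup_T1/\rho_T<\infty$, a contradiction. Hence $\rho_T\to0$. By Proposition 1(i), equivalent structures have the same $F$.

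Conversely, suppose that $\ell'\delta=1$ and $\sum_ta_t(\delta)<\infty$. Use the lower bound construction in the proof of Proposition 1, with this $\delta$ and with $1/\rho$ replaced by $\sum_ta_t(\delta)$. The two structures give the same distribution for every finite set of periods, and therefore for the whole sequence. Their distributions of effects differ. ∎

## References

Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 5:111–150.

Arellano, M. and Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies*, 79(3):987–1020.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Botosaru, I. and Powell, J. L. (2026a). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.

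Botosaru, I. and Powell, J. L. (2026b). Moments of random coefficients in short panels. arXiv:2608.31085.

Chernozhukov, V., Fernández-Val, I., Hahn, J., and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica*, 81(2):535–580.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015). Uniform sampling for matrix approximation. *Innovations in Theoretical Computer Science*.

Dereziński, M., Liang, F., and Mahoney, M. W. (2020). Bayesian experimental design using regularized determinantal point processes. *International Conference on Artificial Intelligence and Statistics*.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *Journal of the American Statistical Association*, 87(418):376–382.

Freyberger, J. (2018). Non-parametric panel data models with interactive fixed effects. *Review of Economic Studies*, 85(3):1824–1851.

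Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76(1):195–216.

Ishimaru, S. (2026). Estimating treatment effects in panel data without parallel trends. arXiv:2601.08281.

Jochmans, K. and Weidner, M. (2024). Inference on a distribution from noisy draws. *Econometric Theory*, 40(1). arXiv:1803.04991.

Kakutani, S. (1948). On equivalence of infinite product measures. *Annals of Mathematics*, 49(1):214–224.

Kline, P., Saggio, R., and Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica*, 88(5):1859–1898.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint.

Kyng, R., Luh, K., and Song, Z. (2020). Four deviations suffice for rank 1 matrices. *Advances in Mathematics*, 375.

Marcus, A. W., Spielman, D. A., and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1):327–350.

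Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems*, 30.

Tian, W. (2023). Individual causal inference using panel data with multiple outcomes. arXiv:2306.01969.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *International Conference on Machine Learning*.
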